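# Multistage Optimization without Convexity: The Limits of Random Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Average Value-at-Risk at random level yields dynamic programming equations for convex multistage problems. We determine what this approach can achieve for finite sets of actions and an arbitrary coherent objective, with payoffs normalized to $[0,1]$. The decision at a node may be taken by any translation equivariant and positively homogeneous criterion, selected with full knowledge of the problem.

If the best selection loses at most $\varepsilon$ in every problem at that node, then the objective is within $\varepsilon(14+4\log_2(1/\varepsilon))$ of its composition with one explicit, fixed, coherent criterion. The logarithm is necessary. Consequently, on a finite tree, exact equations of this kind exist for all problems if and only if the objective is nested.

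For a version independent coherent objective on a standard atomless space, the worst loss over all nodes equals, up to a universal factor, the distance to the nearer of the expectation and the essential infimum.

*Keywords:* Stochastic optimization, risk measure, dynamic programming, time consistency, rectangularity

*MSC:* 90C15, 90C39, 90C47, 91B06

## 1. Introduction

There are two established ways to combine coherent risk measures [ADEH99] with dynamic programming. The first builds the objective as a composition of one-period functionals. Such objectives are called *nested*, and their sets of dual measures *rectangular* [ES03, RS06, ADE+07].

The second keeps the given objective and lets the criterion change as information arrives. Pflug and Pichler [PP] decompose the Average Value-at-Risk into conditional versions at a random level and derive dynamic programming equations for convex problems. They ask how far the method extends, and in [PP16] they decompose version independent coherent functionals in general. Hanany and Klibanoff [HK07] obtain dynamically consistent updates of sets of priors, again for convex feasible sets.

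The second approach appears to be much more general, and it has been widely applied to problems with finitely many actions, beginning with [CTMP15]. Hau et al. [HDGP23] then found examples in which the proposed recursions for the Average and the Entropic Value-at-Risk are wrong (cf. also [GD25]). Such examples concern particular recursions. They leave open whether other criteria, more parameters or a better rule for updating them would succeed, exactly or approximately.

We answer this question for every coherent objective and all translation equivariant, positively homogeneous criteria. With payoffs in $[0,1]$ and finite sets of actions, the results are as follows.

- At a given node, the freedom to select the criterion improves the worst-case loss by at most a logarithmic factor over one explicit, fixed criterion. The constants do not depend on the probability space, and the logarithm does occur.
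- On a given finite tree, this freedom gives an exact principle of optimality only for nested objectives. No version independence is assumed.
- For a version independent objective on a standard atomless space, the worst loss over all nodes has the same order as the error of replacing the objective by the expectation or by the essential infimum, whichever is closer. This remains true if the node is split into arbitrarily many copies.

Section 2 introduces the fixed criterion, and Section 3 the principle of optimality at random level. Section 4 contains the main theorem, whose sharpness is shown in Section 5. Trees are treated in Section 6 and version independent functionals in Section 7. Section 8 discusses further related work.

## 2. Acceptability Functionals and Their Updates

Payoffs are elements of $\mathbb L^\infty(\Omega,\mathcal F,\mathbb P)$ and are to be maximized.

**Definition 1.** A *coherent acceptability functional* is a map
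$$\mathcal A(Y)=\inf_{Q\in\mathcal Q}\mathbb E_QY,$$
where $\mathcal Q$ is a nonempty convex set of probability measures, absolutely continuous with respect to $\mathbb P$.

The Average Value-at-Risk $\mathrm{AV@R}_\alpha$ corresponds to $\mathcal Q=\{Q:\mathrm dQ/\mathrm d\mathbb P\le1/\alpha\}$.

A *node* is an event $B$ of positive probability. We write $(X,W)$ for the payoff which equals $X$ on $B$ and $W$ outside $B$. A number in either position stands for a constant. Put
$$\bar z:=\sup_{Q\in\mathcal Q}Q(B).$$

**Definition 2.** The *update* of $\mathcal A$ at $B$ is the coherent functional
$$\mathcal A_B(X):=\inf\left\{\mathbb E_Q[X|B]:\ Q\in\mathcal Q,\ Q(B)\ge\bar z/2\right\}.\tag{1}$$
If $\bar z=0$ we set $\mathcal A_B:=\mathbb E[\,\cdot\,|B]$. The *nesting defect* at $B$ is
$$\delta(B):=\sup_{0\le X,W\le1}\left|\mathcal A(X,W)-\mathcal A\big(\mathcal A_B(X),W\big)\right|.$$

*Remark 3.* Conditioning only those measures which pass a likelihood ratio test is a known rule, cf. [ES07]. For $\mathcal A=\mathrm{AV@R}_\alpha$ and $\mathbb P(B)\le\min\{\alpha,1-\alpha\}$, it gives the conditional Average Value-at-Risk at the constant level $1/2$.

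## 3. The Principle of Optimality at Random Level

**Definition 4.** A *homogeneous criterion* at $B$ is a map $\varphi:\mathbb L^\infty(B)\to\mathbb R$ with
$$\varphi(c+\lambda X)=c+\lambda\varphi(X)\qquad(c\in\mathbb R,\ \lambda\ge0).$$

This includes the conditional Average Value-at-Risk at every level, all other coherent functionals, quantiles, distortion functionals and mean–deviation criteria.

A *problem at $B$* consists of a finite nonempty set $M$ of payoffs on $B$, the *actions*, and a payoff $W$ outside $B$. Its value is
$$\mathscr V(M,W):=\max_{X\in M}\mathcal A(X,W).$$
Let $M^*\subset M$ be the set of actions which maximize at least one homogeneous criterion over $M$.

**Definition 5.** The *loss at random level* is
$$\varepsilon(B):=\sup\left\{\mathscr V(M,W)-\mathscr V(M^*,W)\right\},$$
the supremum being over all problems at $B$ with payoffs in $[0,1]$. The *principle of optimality at random level* holds at $B$ if $\varepsilon(B)=0$.

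The principle asks only that some optimal action be optimal for some criterion in the subproblem. The criterion may depend on $M$, on $W$ and on the solution, and ties are broken in the most favorable way. A smaller class of criteria can only increase the loss.

By rescaling, the loss is at most $R\,\varepsilon(B)$ whenever all payoffs lie in an interval of length $R$.

The same quantity governs value functions. Let
$$v_M(\varphi):=\max_{X\in M}\varphi(X),$$
considered as a function of the homogeneous criterion $\varphi$. Up to a known factor, the value function of [PP, Section 7] is the restriction of $v_M$ to a two-parameter family.

**Lemma 6.** *Every map $\Phi$ satisfies*
$$\sup\left|\mathscr V(M,W)-\Phi(v_M,W)\right|\ge\varepsilon(B)/2,$$
*the supremum being over all problems at $B$ with payoffs in $[0,1]$.*

*Proof.* As $v_M=v_{M^*}$, the map returns the same number for $(M,W)$ and for $(M^*,W)$. □

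The next lemma is the only consequence of Definition 5 needed for the main estimate. It rests on the fact that a homogeneous criterion never strictly prefers a partial investment to both extremes (cf. [Šmí26, Section 1] for coherent functionals).

**Lemma 7** (Three actions)**.** *If $c\in\mathbb R$, and $c$, $2X-c$ and $W$ take their values in an interval of length $R$, then*
$$\mathcal A(X,W)\le\max\left\{\mathcal A(c,W),\ \mathcal A(2X-c,W)\right\}+R\,\varepsilon(B).\tag{2}$$

*Proof.* Let $\eta>0$ and $M=\{c,\ X-\eta,\ 2X-c\}$. Every homogeneous criterion satisfies
$$\varphi(X-\eta)=\tfrac12\varphi(c)+\tfrac12\varphi(2X-c)-\eta,$$
so $X-\eta\notin M^*$. All payoffs lie in an interval of length $R+\eta$, and $\mathcal A(X-\eta,W)\ge\mathcal A(X,W)-\eta$. Now let $\eta\to0$. □

**Example.** Let $\mathcal A=\mathrm{AV@R}_{1/2}$, let $B$ consist of two outcomes of probability $1/4$ each, and let $W=6$. The actions $(2,2)$, $(0,6)$ and $(-2,10)$ have the values $2$, $3$ and $2$. After a small fee the middle action is still the only optimal one, but no homogeneous criterion selects it. By (2), $\varepsilon(B)\ge1/12$.

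## 4. Random Levels versus a Fixed Update

**Theorem 8** (Main estimate)**.** *Let $\mathcal A$ be coherent, $B$ a node and $\varepsilon=\varepsilon(B)$. Then*
$$\frac\varepsilon2\ \le\ \delta(B)\ \le\ \varepsilon\left(14+4\log_2\frac1\varepsilon\right),\tag{3}$$
*where the right-hand side is $0$ for $\varepsilon=0$. In every problem at $B$ with payoffs in $[0,1]$, each maximizer of $\mathcal A_B$ is within $2\delta(B)$ of the optimal value.*

In particular, the principle of optimality at random level holds at $B$ if and only if $\mathcal A(X,W)=\mathcal A(\mathcal A_B(X),W)$ for all $X$ and $W$.

*Remark 9.* The factor $1/2$ in (1) cannot be replaced by $0$ or by $1$. Take $\Omega=\{1,2,3\}$, $B=\{1,2\}$ and a small $\eta>0$.

- Let $\mathcal Q$ be the segment between $(\frac12,0,\frac12)$ and $(0,\eta,1-\eta)$. The criterion $X_1$ shows that $\varepsilon(B)\le2\eta$. Conditioning all measures gives $\min\{X_1,X_2\}$ instead.
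- Let $\mathcal Q$ be the segment between $(\frac12+\eta,0,\frac12-\eta)$ and $(0,\frac12,\frac12)$. The criterion $\min\{X_1,X_2\}$ shows that $\varepsilon(B)\le2\eta$. Conditioning only the most likely measure gives $X_1$ instead.

In both cases the resulting defect at $X=(1,0)$, $W=1$ is at least $\frac12-\eta$.

A rectangular set is stable under replacing the conditional distribution of one measure by that of another. The following lemma establishes this stability approximately.

**Lemma 10** (Approximate pasting)**.** *Let $\varepsilon=\varepsilon(B)$, and let $Q_0,Q_1\in\mathcal Q$ with $z_i:=Q_i(B)>0$. Let $0\le X,W\le1$ and $x:=\mathbb E_{Q_1}[X|B]$. Then, for every integer $n\ge0$,*
$$\mathcal A(X,W)-\mathbb E_{Q_0}(x,W)\le4n\varepsilon+\frac{z_0}{z_1}\left(4\varepsilon+2^{-n}\right).\tag{4}$$

*Proof.* Fix $\kappa>4\varepsilon$, and put $t:=\kappa/z_0$ and $m:=\mathcal A(X,W)\ge0$. Define the number $b$ by
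$$\mathbb E_{Q_0}(b,W)=m.$$
Then $b\le1$, because $m\le\mathbb E_{Q_0}(1,W)$. The left-hand side of (4) equals $z_0(b-x)$. Letting $\kappa\downarrow4\varepsilon$, it therefore suffices to show
$$b-x\le nt+\frac{\kappa+2^{-n}}{z_1}.\tag{5}$$
We may assume $b-x>nt$, so that $0\le nt<b\le1$.

We double the position $n$ times. Put
$$X_k:=b+2^k(X-b+kt),\qquad c_k:=b-2^{k+1}t.$$
Then $X_0=X$ and $X_{k+1}=2X_k-c_k$. We claim that
$$\mathcal A(X_k,W)>m-2^k\kappa\qquad(0\le k\le n).\tag{6}$$
This is clear for $k=0$. Suppose it holds for some $k<n$. As $(k+1)t<b\le1$, the payoffs $c_k$, $X_{k+1}$ and $W$ differ from $b$ by at most $2^{k+1}$. Lemma 7 with $R=2^{k+2}$ gives
$$\max\left\{\mathcal A(c_k,W),\ \mathcal A(X_{k+1},W)\right\}>m-2^k\kappa-2^{k+2}\varepsilon\ge m-2^{k+1}\kappa.$$
On the other hand,
$$\mathcal A(c_k,W)\le\mathbb E_{Q_0}(c_k,W)=m-2^{k+1}\kappa.$$
So the maximum is attained at $X_{k+1}$, which proves (6).

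Finally, evaluate the last position under $Q_1$:
$$-2^n\kappa<\mathcal A(X_n,W)\le\mathbb E_{Q_1}(b,W)+2^nz_1(x-b+nt).$$
As $\mathbb E_{Q_1}(b,W)\le1$, division by $2^nz_1$ gives (5). □

*Proof of Theorem 8.* Let $X'$ maximize $\mathcal A_B$ over $M$. By monotonicity, every $X\in M$ satisfies
$$\mathcal A(X,W)\le\mathcal A(\mathcal A_B(X),W)+\delta(B)\le\mathcal A(\mathcal A_B(X'),W)+\delta(B)\le\mathcal A(X',W)+2\delta(B).$$
This proves the last assertion. As $X'\in M^*$, it also proves the first inequality in (3).

If $\bar z=0$, then $\delta(B)=0$. Assume therefore $\bar z>0$. If $\varepsilon>0$, choose $n=\lceil\log_2(1/\varepsilon)\rceil$ in (4), and if $\varepsilon=0$, let $n\to\infty$. In the notation of Lemma 10 this gives
$$\mathcal A(X,W)-\mathbb E_{Q_0}(x,W)\le L+5\varepsilon\frac{z_0}{z_1},\qquad L:=4\varepsilon\left(1+\log_2\frac1\varepsilon\right),\tag{7}$$
with $L=0$ for $\varepsilon=0$. Fix $0\le X,W\le1$ and put $c:=\mathcal A_B(X)\in[0,1]$. We have to show that $|\mathcal A(X,W)-\mathcal A(c,W)|\le L+10\varepsilon$.

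*Upper bound.* If $z_1\ge\bar z/2$, then $z_0/z_1\le2$, and (7) yields
$$\mathcal A(X,W)\le\mathbb E_{Q_0}(x,W)+L+10\varepsilon.$$
This holds trivially if $Q_0(B)=0$. Taking the infimum over these $Q_1$, and then over all $Q_0$, gives $\mathcal A(X,W)\le\mathcal A(c,W)+L+10\varepsilon$.

*Lower bound.* Every $Q\in\mathcal Q$ satisfies
$$\mathbb E_Q\left[(1-X/2)\mathbb 1_B\right]\le\bar z\,(1-c/2).$$
Indeed, for $Q(B)\ge\bar z/2$ this follows from (1), and otherwise the left-hand side is at most $\bar z/2$. Hence
$$\mathcal A(X/2,1)\ge1-\bar z\,(1-c/2).$$
Take $Q_1\in\mathcal Q$ with $0<z_1<\bar z/2$, and put $x=\mathbb E_{Q_1}[X|B]$. Apply (7) to the payoff $(X/2,1)$ and to measures $Q_0$ with $z_0\to\bar z$. As $\mathbb E_{Q_0}(x/2,1)=1-z_0(1-x/2)$, we obtain
$$\frac{\bar z}2(c-x)\le L+5\varepsilon\frac{\bar z}{z_1}.$$
Multiplication by $2z_1/\bar z\le1$ gives
$$\mathbb E_{Q_1}\left[(c-X)\mathbb 1_B\right]\le L+10\varepsilon.$$
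For $z_1=0$ and for $z_1\ge\bar z/2$ the left-hand side is nonpositive, so this inequality holds for all $Q_1\in\mathcal Q$. Thus
$$\mathbb E_{Q_1}(X,W)\ge\mathcal A(c,W)-L-10\varepsilon,$$
and taking the infimum over $Q_1$ completes the proof. □

## 5. Sharpness of the Estimate

The logarithm occurs already on four scenarios, and no other fixed update avoids it.

**Theorem 11.** *Let $K\ge1$ be an integer, $\eta=2^{-K-1}$, $\Omega=\{1,2,3,4\}$ with the uniform distribution, and $B=\{1,2\}$. There is a coherent $\mathcal A$ with the following properties, all payoffs being in $[0,1]$.*

(i) *For each $W$ there is a coherent criterion whose maximizers lose at most $\eta$, for every $M$. In particular $\varepsilon(B)\le\eta$.*

(ii) *Every rule which selects an action without regard to $W$ loses at least $\frac18\eta\log_2(1/\eta)$ in some problem. The same lower bound holds for $\delta(B)$.*

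*Proof.* Let $\mathcal Q$ consist of the measures $\frac12\left(\frac12+a,\frac12-a,\frac12+b,\frac12-b\right)$, where $(a,b)$ ranges over the convex hull of
$$\left(-k\eta,\ (2^k-1)\eta\right),\quad0\le k\le K,\qquad\text{and}\qquad\left(0,\ (2^K-1)\eta\right).$$
Write $\bar X$ and $\bar W$ for the arithmetic means, and put $x=X_1-X_2$ and $w=W_3-W_4$. Minimizing over these points gives
$$2\mathcal A(X,W)=\bar X+\bar W-\eta\cdot\begin{cases}\sum_{j=0}^{K-1}(x-2^jw)^+&\text{if }w\ge0,\\[2pt] Kx^+-(2^K-1)w&\text{if }w\le0.\end{cases}\tag{8}$$

(i) The criteria $\varphi_k(X):=\bar X-k\eta\,x^+$, $0\le k\le K$, are coherent. For $w\le0$, every maximizer of $\varphi_K$ is optimal.

For $w>0$, let $k$ be the number of indices $0\le j<K$ with $2^jw\le1$. The other terms of the sum in (8) vanish, and
$$0\le kx^+-\sum_{j<k}(x-2^jw)^+\le\sum_{j<k}2^jw\le2.$$
Hence $\mathcal A(X,W)-\frac12\left(\varphi_k(X)+\bar W\right)\in[0,\eta]$ for all $X$, and a maximizer of $\varphi_k$ loses at most $\eta$.

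(ii) Let $X=(1,0)$, $W=(1,0)$ and $W'=(\frac12,\frac12)$. By (8),
$$\mathcal A(X,W)=\tfrac12,\qquad\mathcal A(X,W')=\tfrac12-\tfrac12K\eta,\qquad\mathcal A(c,W)=\mathcal A(c,W')=\tfrac12c+\tfrac14$$
for every constant $c$. Thus $\delta(B)\ge K\eta/4$. For $M=\{X,\ \frac12-\frac12K\eta\}$, each of the two actions loses $K\eta/4$ against one of $W$ and $W'$. It remains to note that $K\ge\frac12\log_2(1/\eta)$. □

## 6. Dynamic Programming on Trees

Let $\Omega$ be the set of leaves of a finite tree, each leaf having positive probability. Identify a node of the tree with the set of leaves below it.

A functional is *nested* if it is obtained by backward recursion, where each inner node applies a coherent functional to the values of its children. Given a coherent $\mathcal A$, let $\mathcal N$ be the nested functional which uses $\mathcal A_B$ at the node $B$, restricted to payoffs that are constant on each child.

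**Theorem 12** (Dynamic Programming Principle)**.** *For every coherent $\mathcal A$ on a finite tree,*
$$\sup_{0\le Y\le1}|\mathcal A(Y)-\mathcal N(Y)|\le\sum_B\varepsilon(B)\left(14+4\log_2\frac1{\varepsilon(B)}\right),\tag{9}$$
*where $B$ runs over the inner nodes. Moreover, the following are equivalent.*

(i) *The principle of optimality at random level holds at every node of the tree.*

(ii) *At every node $B$ of the tree there is a map $\Phi_B$ with $\mathscr V(M,W)=\Phi_B(v_M,W)$ for all problems at $B$.*

(iii) *$\mathcal A$ is nested.*

*Proof.* Visit the inner nodes, children before parents. At $B$, replace the current payoff $X$ on $B$ by the constant $\mathcal A_B(X)$. The payoff stays in $[0,1]$, and its acceptability changes by at most $\delta(B)$. The procedure ends with the constant $\mathcal N(Y)$, so (9) follows from Theorem 8.

By (9) and rescaling, (i) implies (iii). If $\mathcal A$ is nested, then $\mathcal A(X,W)=\mathcal A(\varphi_B(X),W)$, where $\varphi_B$ is the coherent functional of the subtree at $B$. Thus $\mathscr V(M,W)=\mathcal A(v_M(\varphi_B),W)$, which is (ii). Finally, (ii) implies (i) by Lemma 6. □

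Condition (ii) restricts neither the form of the recursion nor the number of parameters. Nevertheless, if it holds, a single fixed criterion per node is enough.

*Remark 13.* The sum in (9) cannot be replaced by a constant multiple of its largest term. Let the first stage have an even number $n$ of nodes with two leaves each, and let
$$\mathcal A(Y)=\min\left\{\frac1n\sum_iY_{i1},\ \frac1n\sum_iY_{i2}\right\}.$$
Each of these nodes has mass $1/n$ under every dual measure, so $\varepsilon(B)\le1/n$. At the root, $\varepsilon=0$.

Now take any nested functional. At least $n/2$ of its first-stage criteria weakly prefer the same element of $\{(1,0),(0,1)\}$, say $(1,0)$. Offer both actions at $n/2$ of these nodes, and only $(1,0)$ at the others. Choosing $(1,0)$ everywhere is optimal for the nested functional. It has acceptability $0$ under $\mathcal A$, whereas $1/2$ is attainable. Hence $\mathcal A$ has distance at least $1/4$ from every nested functional.

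## 7. Version Independent Functionals

Let the probability space be standard and atomless. Let $\mathcal A$ be coherent and version independent, that is, a function of the distribution of $Y$ only.

We use Kusuoka's representation [Kus01, JST06] in the following form. There is a set $\mathscr G$ of concave nondecreasing functions $g:[0,1]\to[0,1]$, with $g(0)=0$ and $g(1)=1$, such that
$$\mathcal A(Y)=\inf_{g\in\mathscr G}\mathcal S_g(Y),\qquad\mathcal S_g(Y):=\int_0^\infty\left[1-g\big(\mathbb P(Y\le y)\big)\right]\mathrm dy\qquad(Y\ge0).\tag{10}$$
Each $\mathcal S_g$ extends to all payoffs by translation, and it is convex with respect to mixtures of distributions.

Since $\operatorname{ess\,inf}Y\le\mathcal A(Y)\le\mathbb EY$, the distance of $\mathcal A$ to the nearer of these two functionals is
$$d(\mathcal A):=\min\left\{\sup_{0\le Y\le1}\big(\mathbb EY-\mathcal A(Y)\big),\ \sup_{0\le Y\le1}\big(\mathcal A(Y)-\operatorname{ess\,inf}Y\big)\right\}.$$

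One might hope that many small nodes, or a continuous first stage, would convexify the problem. To cover this, split $B$ into copies by an independent signal and allow a different criterion on each copy.

Accordingly, let $\mathscr V^\circ(M^*,W)$ be the supremum of $\mathcal A$ over all mixtures of the distributions of $(X,W)$, $X\in M^*$. Put
$$\varepsilon^\circ:=\sup\left\{\mathscr V(M,W)-\mathscr V^\circ(M^*,W)\right\},$$
the supremum being over all nodes and all problems with payoffs in $[0,1]$.

**Theorem 14.** *Every version independent coherent $\mathcal A$ on a standard atomless space satisfies*
$$\frac{d(\mathcal A)}{3000}\ \le\ \varepsilon^\circ\ \le\ \sup_B\varepsilon(B)\ \le\ d(\mathcal A).$$

**Example.** For the objective $(1-\gamma)\mathbb E+\gamma\,\mathrm{AV@R}_\alpha$ of [PP], with $0<\alpha\le1$ and $0\le\gamma\le1$, one has $d(\mathcal A)=\gamma(1-\alpha)$. Up to a universal factor, no selection of homogeneous criteria has a better worst case than risk neutral optimization. The constant in the theorem is not optimized.

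*Proof of Theorem 14.* The middle inequality is immediate. The last one follows by using the conditional expectation or the essential infimum on $B$ as the criterion. We prove the first.

*Step 1: A test payoff.* For $0<p\le1/3$, partition $\Omega$ into events $A_0,A_1,A_2$ of probabilities $p$, $p$ and $1-2p$. Let $Y_p$ take the values $0,\frac12,1$ on these events. By (10),
$$a:=\mathcal A(Y_p)=1-\tfrac12\sup_{g\in\mathscr G}\big(g(p)+g(2p)\big).$$
This is continuous in $p$, since each $g$ has Lipschitz constant at most $1/p_0$ on $[p_0,1]$.

Take a maximizing sequence along which $g(p)$ and $g(2p)$ converge. Let $g_p$ interpolate the limits linearly between $0$, $p$, $2p$ and $1$. A concave function dominates its interpolant, so $\mathcal S:=\mathcal S_{g_p}$ satisfies
$$\mathcal S\ge\mathcal A,\qquad\mathcal S(Y_p)=a.$$

Let $z_0\ge z_1\ge z_2\ge0$ be the slopes of $g_p$. Let $Q$ have the density $Z=\sum_iz_i\mathbb 1_{A_i}$, and put
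$$q_i:=Q(A_i),\qquad u:=p(z_1-z_2),\qquad v:=p(z_0-z_1).$$
Then $\mathbb E_QY_p=a$ and $0\le u,v\le q_0\le1$. By the rearrangement inequality, $\mathcal S(Y)\le\mathbb E[Z'Y]$ for every $Y$ and every $Z'$ with the distribution of $Z$.

*Step 2: A sufficient condition for a loss.* Let $B$ be a node with $Q(B)>0$, and write $Y_p=(X,W)$. For $r\ge0$ put
$$c:=\mathbb E_Q[X|B]+r/Q(B).$$
Then
$$\mathbb E_Q(2X-c,W)=a-r,\qquad\mathbb E_Q(c,W)=a+r.$$
Suppose that $c\le1$, and that a rearrangement of $Z$ lowers the second expectation by at least $2r$. We claim that $r\le2\varepsilon^\circ$.

Indeed, $\mathcal S$ is then at most $a-r$ at both $(c,W)$ and $(2X-c,W)$. By convexity, $\mathcal S$ is at most $a-r$ at every mixture of their distributions, and hence so is $\mathcal A$. All payoffs lie in $[-c,2-c]$. The claim follows by using the three actions from the proof of Lemma 7 and letting $\eta\to0$.

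*Step 3: Two choices of the node.* First take $B=A_0\cup C$, where $C\subset A_2$ and $\mathbb P(C)=p/3$. Let $r=u/28$. We have $\mathbb E_Q[X|B]=z_2/(3z_0+z_2)\le1/4$ and $Q(B)\ge u$, so $c\le2/7$.

Exchange the values of $Z$ on $C$ and on an equally likely subset of $A_1$. This lowers the expectation of $(c,W)$ by
$$\tfrac u3\left(\tfrac12-c\right)\ge\tfrac u{14}=2r.$$

Next suppose $q_2>0$, and take $B=C\cup A_2$, where $C\subset A_0$ and $\mathbb P(C)=pq_2/3$. Let $r=vq_2/24$. Now $Q(B)=q_2(1+q_0/3)$ and $c=(q_2+r)/Q(B)\in[3/4,1]$.

Exchanging the values of $Z$ on $C$ and on an equally likely subset of $A_1$ lowers the expectation of $(c,W)$ by
$$\tfrac{vq_2}3\left(c-\tfrac12\right)\ge2r.$$

Step 2 therefore gives
$$u\le56\,\varepsilon^\circ,\qquad vq_2\le48\,\varepsilon^\circ,\tag{11}$$
the second inequality being trivial for $q_2=0$.

*Step 4: A dichotomy.* Put $b:=\mathbb EY_p-a\ge0$. As $q_1=u+pz_2\le u+q_2$ and $z_2\le1$, we have
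$$a=\tfrac12q_1+q_2\le\tfrac12u+\tfrac32q_2,\qquad b=(q_0-p)+\tfrac12(q_1-p)\le v+\tfrac32u.$$
Using $a,v\le1$ and (11), we get
$$ab\le av+\tfrac32u\le2u+\tfrac32vq_2\le184\,\varepsilon^\circ,\qquad\text{while}\qquad a+b=1-\tfrac32p\ge\tfrac12.$$

As $d(\mathcal A)\le1$, we may assume $\varepsilon^\circ<1/3000$. Then $ab<1/16$, so $a\ne b$ for every $p\in(0,1/3]$. Moreover $\min\{a,b\}\le736\,\varepsilon^\circ$. By continuity, the same one of $a$ and $b$ is the smaller for all $p$.

Suppose it is $a$. Let $0\le Y\le1$ and $y>\operatorname{ess\,inf}Y$, and choose $p\le\mathbb P(Y\le y)$. Then $y+2Y_p$ dominates $Y$ stochastically, so $\mathcal A(Y)\le y+1472\,\varepsilon^\circ$.

Suppose it is $b$. For $g\in\mathscr G$, the function $h(t)=g(t)-t$ is concave and nonnegative, so $\sup h\le h(1/3)+h(2/3)$. Taking $p=1/3$ bounds this sum by $2b$. By (10), $\mathbb EY-\mathcal A(Y)\le1472\,\varepsilon^\circ$ for $0\le Y\le1$.

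In either case $d(\mathcal A)\le1472\,\varepsilon^\circ$. □

*Remark 15.* The homogeneity of the criteria is essential throughout. For any coherent $\mathcal A$ and any problem at a node with $\bar z>0$, the functional
$$X\mapsto\max\left\{s\in\mathbb R:\ \mathcal A(X-s,W)\ge\mathscr V(M,W)\right\}$$
is concave, monotone and translation equivariant, and all its maximizers over $M$ are optimal. In general it is not homogeneous. This is a form of Machina's conditional preference [Mac89]. Likewise, the exact recursion of [BO11] for the Average Value-at-Risk carries a monetary threshold instead of a risk level.

## 8. Summary and Outlook

For convex problems, random risk levels extend dynamic programming beyond nested objectives. If arbitrary finite sets of actions are admitted, they add no coherent objective on a finite tree to those which can be solved exactly. At a single node they improve the worst-case loss by at most a logarithmic factor over the update (1).

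The closest earlier characterizations fix the conditional criteria in advance. Under that assumption, time consistency is equivalent to rectangularity [ES03, ADE+07]. For version independent coherent functionals it leaves only the expectation and the essential infimum [KS09, Sha12], and [MGV23] gives a counterpart for Markov decision processes. Theorems 8, 12 and 14 allow the criteria to depend on the entire problem, and they are quantitative.

The role of convexity for problem dependent updates is recognized in [HK07], and [HDGP23, GD25] exhibit failures of particular recursions. The exact recursion for quantiles [LZB22, HDGP23] is consistent with our results, since quantiles are in general not coherent. Approximation by nested functionals is studied in [IPS15] with a multiplicative error. The doubling in Lemma 10 is in the spirit of Zygmund's estimate [Zyg45], by which second differences of order $h$ give a modulus of continuity of order $h\log(1/h)$.

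The bound (9) grows with the number of nodes, and Remark 13 shows that this is unavoidable in general. For trees with bounded branching we do not know whether a factor polynomial in the horizon suffices, if the loss is measured with decisions at all nodes simultaneously.
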